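# On Approximate Decoding in LLMs: How Query Budgets and Randomness Determine Excess Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

A decoder turns next-token probabilities into an output sequence. Trauger and Tewari showed that a decoder that is always exactly optimal for the N-gram Hamming loss must read exponentially many of these probabilities. Their theorem does not say how much risk is lost with fewer queries. We determine this loss up to absolute constants, for both deterministic and stochastic decoders. The result holds for every vocabulary size, sequence length $L$ and N-gram length $N$, at all budgets from one generated sequence to a constant fraction of exhaustive search. When $N\le L/2$, every deterministic decoder with polynomially many queries has worst-case excess risk $1-o(1)$ per N-gram. For stochastic decoders, $\Theta(L/\alpha^2)$ queries are necessary and sufficient for excess risk $\alpha$ per N-gram, as long as $\alpha$ is not exponentially small. At budgets exponential in $L-N$ a faster rate takes over, and we give a decoder that attains both rates. We also extend the exact lower bound to decoders that may err, recovering the earlier theorem at error probability zero.

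## 1 Introduction

A large language model supplies the distribution of the next token, but its output is judged as a whole sequence. The decoder bridges this gap, and it pays one forward pass for each prefix that it examines. How close to the optimal risk can it get with a given number of passes?

Trauger and Tewari (2025) study the consistency of decoders for the N-gram Hamming loss, a family that runs from the Hamming loss to the 0-1 loss. Their Theorem 4.2 states that, with $q$ tokens and length $L$, an always optimal decoder must read $q^L-1$ conditional probabilities of the uniform distribution. Every output is optimal for that distribution, so the theorem measures the cost of certifying optimality. It leaves room for a cheap decoder whose excess risk is negligible everywhere.

Other work addresses parts of this question. Pachet and Roy (2026) prove NP-hardness of exactly finding the most probable sequence of a succinct autoregressive model. For probabilistic automata and grammars, de la Higuera and Oncina (2011) find that sequence in time polynomial in the inverse of its probability. Minimum Bayes risk (MBR) decoding optimizes an estimate of the risk, usually formed from samples (Kumar and Byrne, 2004; Eikema and Aziz, 2022). Ichihara et al. (2025) give an $O(s^{-1/2})$ regret bound for MBR with $s$ samples, under assumptions on the utility, and leave lower bounds open. In the query model that we use, Price et al. (2026) obtain a tight $\Theta(L/\epsilon^2)$ bound for a different task, estimating total variation distance. We know of no earlier matching bounds for approximate decoding.

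Our main result, Theorem 4.1, gives such bounds. Suppose that the budget is the number of queries made by a beam search of width $m$. Up to absolute constants, the smallest achievable worst-case excess risks are

$$
\underbrace{\frac1m\sum_{i=1}^{L-N+1}\min\{m,q^{i-1}\}}_{\text{deterministic decoders}}
\qquad\text{and}\qquad
\underbrace{\frac1m\sum_{i=1}^{L-N+1}\sqrt{\min\{m,q^{i-1}\}}}_{\text{stochastic decoders}} .
$$

The lower bounds hold for all adaptive decoders, and the upper bounds are attained in time polynomial in $m$, $L$ and $q$. Trauger and Tewari observe that randomness does not help with exact optimality. Under a query budget, it can reduce the cost of near-optimality from exponential to linear in $L$.

Section 2 fixes notation and describes the two decoders. Section 3 defines the query model. Section 4 states the results, and Section 5 lists what remains open. Proofs are in the appendices.

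## 2 Notation and background

The vocabulary is $\mathcal V=\{0,\dots,q-1\}$ with $q\ge2$, and the output space is $\mathcal Y=\mathcal V^L$. We write $y_{i:j}=y_i\cdots y_j$ and $y_{[j]}=y_{1:j}$. Juxtaposition is concatenation, and $v^t$ is the token $v$ repeated $t$ times. For $1\le N\le L$, put

$$M=L-N+1,\qquad y^{(i)}=y_{i:i+N-1},\qquad k_i=q^{i-1}.$$

We call $y^{(i)}$ the word in *window* $i$, for $1\le i\le M$. The symbol $\asymp$ means equality up to positive absolute constant factors.

A *predictor* $p$ assigns a distribution $p(\cdot\mid u)$ on $\mathcal V$ to every string $u$ of length less than $L$. For a string $z$, $p(z)$ is the product of the conditional probabilities along $z$. The law of window $i$ is

$$p_i(w)=\sum_{u\in\mathcal V^{i-1}}p(uw),\qquad w\in\mathcal V^N. \tag{1}$$

### 2.1 Expected risk

The N-gram Hamming loss counts the windows in which two sequences differ. If the reference is drawn from $p$, the expected loss of an output $y$ is $M-g_p(y)$, where $g_p(y)=\sum_{i=1}^M p_i(y^{(i)})$. The *excess risk* of $y$ is

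$$\Delta_p(y)=\max_z g_p(z)-g_p(y)\in[0,M].$$

Each $p_i(w)$ is the probability of an event. Writing $\mathrm{TV}$ for the total variation distance between sequence distributions, we therefore have

$$|\Delta_p(y)-\Delta_{p'}(y)|\le 2M\,\mathrm{TV}(p,p'). \tag{2}$$

### 2.2 Decoders

Both decoders keep sparse nonnegative tables $a_i$ that estimate $p_i$. We write $\mathrm{Best}(a)$ for a maximizer of $\sum_i a_i(y^{(i)})$ over all of $\mathcal Y$. Appendix A.1 computes it in polynomial time. Answers to queries are cached.

#### 2.2.1 Pruned search

The first decoder is deterministic. It discards improbable prefixes, an idea used for the most probable string by de la Higuera and Oncina (2011).

**Algorithm 1 (pruned search, with parameter $m\ge1$).**

1. Starting from the empty string, query every prefix $u$ with $|u|<L$ and $p(u)\ge1/m$.
2. Let $a_i(w)$ be the sum of those terms of (1) that are at least $1/m$.
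3. Return $\mathrm{Best}(a)$.

#### 2.2.2 Audited sampling

The second decoder starts from the sample estimates of MBR and corrects some of them. To *audit* $(i,w)$ is to compute all $k_i$ terms of (1) and set $a_i(w)\leftarrow p_i(w)$.

Let $s$ be a power of two, and let $r$ be the largest $i\le M$ with $k_i\le s$. For $i\le r$, let $\beta_i$ be the largest power of two that is at most $s/\sqrt{k_ik_r}$. Then $\beta_i\ge1$ and $\beta_i$ divides $s$.

**Algorithm 2 (audited sampling, with parameter $s$).**

1. Sample $s$ independent sequences from $p$. Let $a_i$ be the empirical law of their $i$th windows.
2. Sample $s$ further independent sequences $Z_1,\dots,Z_s$. Audit $(i,Z_j^{(i)})$ for all $i\le r$ and $j\le\beta_i$.
3. For rounds $t=1,\dots,s$:
   - Set $\hat y_t=\mathrm{Best}(a)$.
   - For each $i\le r$ such that $s/\beta_i$ divides $t$, draw $\tau$ uniformly from $\{t-s/\beta_i+1,\dots,t\}$ and audit $(i,\hat y_\tau^{(i)})$.
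4. Return the sequence $\hat y_t$ for a uniformly random round $t$.

Alternating optimization with exact evaluation comes from lazy shortest path search (Dellin and Srinivasa, 2016). Samples have also been combined with exact probabilities by Canonne and Rubinfeld (2014) and, for autoregressive models, by Boyd et al. (2022). The random schedule in Step 3 is what gives us a fixed budget and a rate with no logarithmic factors.

## 3 Problem setup

A *query* names any prefix $u$ and returns the whole vector $p(\cdot\mid u)$. Queries may be adaptive, and our lower bounds allow unlimited computation between them. Define

$$\mathcal E_{\rm sto}(Q)=\inf_{\mathcal D}\ \sup_p\ \mathbb E\,\Delta_p(\mathcal D(p)),$$

where $\mathcal D$ ranges over stochastic decoders that make at most $Q$ queries on every run. Define $\mathcal E_{\rm det}(Q)$ in the same way for deterministic decoders. Let $Q_{\rm sto}(\epsilon)$ and $Q_{\rm det}(\epsilon)$ be the smallest budgets with which a decoder of each type has expected excess risk at most $\epsilon$ on every predictor. Restricting to predictors with full support changes neither $\mathcal E_{\rm sto}$ nor $\mathcal E_{\rm det}$ (Appendix A.2).

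Trauger and Tewari count *entry queries*, which return a single number $p(v\mid u)$. Our lower bounds hold unchanged for entry queries, and our upper bounds hold with $q-1$ times the budget.

They also allow an input $x$, and predictors that converge in KL divergence to the true conditional law $p^*$. A guarantee of $\epsilon$ on every predictor carries over to that setting: by Pinsker's inequality, (2) and dominated convergence in $x$, the limit superior of the excess risk under $p^*$ is at most $\epsilon$. Lower bounds carry over by taking a single input and the constant sequence of predictors $p^*$. We therefore omit $x$.

## 4 Excess risk for N-gram Hamming loss

### 4.1 The optimal excess risk at a given budget

For real $m\ge1$, let

$$B(m)=\sum_{j=0}^{L-1}\min\{m,q^j\},\qquad
\Phi(m)=\frac1m\sum_{i=1}^M\min\{m,k_i\},\qquad
\Psi(m)=\frac1m\sum_{i=1}^M\sqrt{\min\{m,k_i\}}.$$

The budget $B(m)$ grows continuously from $L$ at $m=1$ to the total number of prefixes at $m=q^{L-1}$. It only parametrizes the number of queries, and a decoder may spend them anywhere.

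**Theorem 4.1.** *There is an absolute constant $c\in(0,1)$ such that, for all $q\ge2$, all $1\le N\le L$ and all $1\le m\le c\,q^{L-1}$,*

$$c\,\Phi(m)\le\mathcal E_{\rm det}(B(m))\le\Phi(m),$$

$$c\,\Psi(m)\le\mathcal E_{\rm sto}(B(m))\le360\,\Psi(m).$$

*The upper bounds hold for all $m\ge1$. They are attained by decoders that use $\mathrm{poly}(m,L,q)$ arithmetic operations and random draws.*

The proof occupies Appendices B.1–B.5. Summing the geometric series gives two regimes, with entries correct up to absolute constants.

| | deterministic | stochastic |
|---|---|---|
| $m\le q^{L-N}$ | $M-\log_q m$ | $(M-\log_q m)/\sqrt m$ |
| $m\ge q^{L-N}$ | $q^{L-N}/m$ | $q^{(L-N)/2}/m$ |

The change occurs when the budget first pays for an exact evaluation of (1) in the last window. For the 0-1 loss, $N=L$, only the second regime occurs, and randomness gains at most a constant factor.

For the lower bounds, the predictor picks one of $\Theta(m)$ prefixes and then repeats a token, except at hidden positions where it may depart. Finding such a position requires reading much of the path. Price et al. (2026) likewise use rare departures to spread information along a sequence. For decoding we must also control every possible output, over windows that overlap and that average over very different numbers of prefixes.

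### 4.2 Approximately optimal deterministic decoding is not in polynomial time

In the first regime, a constant factor in the deterministic risk changes the exponent of the query complexity. The next theorem identifies that exponent.

**Theorem 4.2.** *For $1\le\epsilon<M$,*

$$\frac{q^{M-\epsilon-3}}{M}\le Q_{\rm det}(\epsilon)\le L\,q^{M-\epsilon+2}.$$

*Moreover, $\mathcal E_{\rm det}(Q)\ge M-\log_q(QM)-3$ for every $Q\ge1$.*

The proof is in Appendix B.6. For $N\le L/2$ and $Q=\mathrm{poly}(L)$, the worst-case excess risk is $M-O(\log L)$ out of a possible $M$. This applies to greedy decoding, lookahead, beam search and every other deterministic rule within that budget.

### 4.3 Stochastic decoders

For stochastic decoders, Theorem 4.1 can be inverted at all small accuracies, including those that force a constant fraction of exhaustive search.

**Corollary 4.3.** *There is an absolute constant $c'>0$ with the following property. If $0<\epsilon\le c'M$ and $m_\epsilon$ is the solution of $\Psi(m_\epsilon)=\epsilon$, then*

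$$Q_{\rm sto}(\epsilon)\asymp B(m_\epsilon).$$

*In particular, $Q_{\rm sto}(\alpha M)\asymp L/\alpha^2$ whenever $q^{-(L-N)/4}\le\alpha\le c'$.*

The proof is in Appendix B.7. In the last range, the $s^{-1/2}$ rate of sampling cannot be improved, even with exact probabilities at freely chosen prefixes.

### 4.4 Exact decoding with a probability of error

Finally, the exact bound for entry queries degrades continuously when errors are allowed.

**Proposition 4.4.** *Let $0\le\eta<1/2$. Suppose that, on every predictor $p$, a decoder returns a maximizer of $g_p$ with probability at least $1-\eta$. Then its expected number of entry queries on the uniform predictor is at least*

$$(1-\sqrt{2\eta})\,(q^L-1).$$

The case $\eta=0$ is Theorem 4.2 of Trauger and Tewari (2025). The proof, in Appendix B.8, develops their idea of perturbing two unread probabilities at the same prefix.

## 5 Conclusion and future work

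We have determined, up to absolute constants, the worst-case excess N-gram Hamming risk achievable with a given number of next-token queries. For approximate decoding with $N\le L/2$, the exponential barrier remains in full for deterministic decoders and disappears for stochastic ones.

Three questions remain. First, our constants are far from optimal, and Theorem 4.1 does not describe how the risk falls to zero for $c\,q^{L-1}<m<q^{L-1}$. Second, for approximate decoding with entry queries, our upper and lower budgets differ by a factor of order $q$. Third, the results are worst-case, and it would be useful to know which properties of trained models let deterministic search compete with sampling.

## A Notes

### A.1 Computing $\mathrm{Best}(a)$

Form a directed acyclic graph with a vertex $(i,w)$ of weight $a_i(w)$ for each nonzero entry. For $i<j$, join $(i,w)$ to $(j,w')$ if the words agree at every position that their windows share.

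A position shared by two windows lies in every window between them. Hence the words along any path are mutually consistent and extend to a sequence. Since the tables are nonnegative, the score of that sequence is at least the weight of the path. Conversely, the nonzero entries used by any sequence form a path, possibly empty, whose weight is its score.

A heaviest path therefore gives $\mathrm{Best}(a)$, and dynamic programming finds one. Each table has at most $m$ nonzero entries in Algorithm 1 and at most $3s$ in Algorithm 2.

### A.2 Predictors with full support

Suppose that a decoder has expected excess risk at most $\epsilon$ on all predictors with full support. Given any $p$, run it on the predictor with conditionals $(1-\zeta)p(\cdot\mid u)+\zeta/q$. This takes the same number of queries. The two sequence distributions are within $L\zeta$ in total variation, so by (2) the expected excess risk under $p$ is at most $\epsilon+2ML\zeta$. Now let $\zeta\to0$.

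### A.3 Elementary facts

The functions $m\Phi(m)$ and $m\Psi(m)$ are nondecreasing. The functions $\sqrt m\,\Psi(m)$ and $B(m)/m$ are nonincreasing. Since $q\ge2$, for every $j$,

$$\sum_{i\le j}k_i\le2k_j,\qquad \sum_{i\le j}k_i^{1/2}\le3.5\,k_j^{1/2},\qquad \sum_{i\le j}k_i^{1/4}\le7\,k_j^{1/4}. \tag{3}$$

A sum of $k$ independent $[0,1]$-valued variables has fourth central moment at most $3k^2/16+k/4\le k^2$. If $\xi_1,\dots,\xi_J$ are such sums, then

$$\mathbb E\max_j|\xi_j-\mathbb E\xi_j|\le\Big(\sum_j\mathbb E|\xi_j-\mathbb E\xi_j|^4\Big)^{1/4}\le(Jk^2)^{1/4}. \tag{4}$$

## B Proofs

### B.1 Proof of the upper bounds in Theorem 4.1

Fix $p$ and a maximizer $z$ of $g_p$.

**Pruned search.** At most $\min\{m,q^j\}$ strings of length $j$ have probability at least $1/m$, so at most $B(m)$ queries are made. Every prefix of such a string also has probability at least $1/m$, so the search finds all the terms needed in Step 2. Each omitted term of (1) is less than $1/m$. Thus

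$$0\le p_i(w)-a_i(w)\le\min\{1,k_i/m\}.$$

The output $\hat y$ therefore satisfies

$$g_p(\hat y)\ge\sum_i a_i(\hat y^{(i)})\ge\sum_i a_i(z^{(i)})\ge g_p(z)-\Phi(m).$$

**Audited sampling: cost.** A sample queries the proper prefixes of one string. An audit in window $i$ queries those of $k_i$ strings, and window $i\le r$ is audited $2\beta_i$ times. By (3), the number of strings involved is at most

$$2s+2\sum_{i\le r}\beta_ik_i\le2s+2s\sum_{i\le r}\sqrt{k_i/k_r}\le9s.$$

So every run makes at most $B(9s)$ distinct queries.

**Audited sampling: risk.** Let $e_{i,0}=a_i-p_i$ after Step 1, and let $e_{i,t}=a_i-p_i$ at the moment $\hat y_t$ is computed. Then

$$\mathbb E\,e_{i,0}(w)^2\le p_i(w)/s,\qquad \mathbb E\|e_{i,0}\|_2^2\le1/s.$$

An audit sets one coordinate of the error to zero and leaves the others unchanged. Since $\hat y_t$ maximizes the estimated score,

$$\Delta_p(\hat y_t)\le\sum_{i=1}^M\Big(|e_{i,t}(z^{(i)})|+|e_{i,t}(\hat y_t^{(i)})|\Big). \tag{5}$$

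For $i>r$, each of the two terms has expectation at most $s^{-1/2}$.

Let $i\le r$ and $\pi=p_i(z^{(i)})$. Step 2 fails to audit $(i,z^{(i)})$ with probability $(1-\pi)^{\beta_i}$, independently of Step 1. Hence for every $t\ge1$,

$$\mathbb E\,e_{i,t}(z^{(i)})^2\le\frac{\pi(1-\pi)^{\beta_i}}s\le\frac1{s\beta_i}.$$

For the second term, divide the rounds into $\beta_i$ consecutive blocks of length $s/\beta_i$. The vector $e_{i,t}$ is constant within a block. Conditionally on everything before $\tau$ is drawn, the audit that ends a block lowers $\|a_i-p_i\|_2^2$ in expectation by

$$\frac{\beta_i}s\sum_{t\text{ in the block}}e_{i,t}(\hat y_t^{(i)})^2.$$

The decreases add up to at most $\|e_{i,0}\|_2^2$. Therefore

$$\frac1s\sum_{t=1}^s\mathbb E\,e_{i,t}(\hat y_t^{(i)})^2\le\frac1{s\beta_i}.$$

Average (5) over $t$ and apply the Cauchy–Schwarz inequality. Using $\beta_i\ge s/(2\sqrt{k_ik_r})$ and (3), the expected excess risk is at most

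$$\sum_{i\le r}\frac2{\sqrt{s\beta_i}}+\frac{2(M-r)}{\sqrt s}
\le\frac{14\sqrt2\,\sqrt{k_r}}s+\frac{2(M-r)}{\sqrt s}\le20\,\Psi(s).$$

If $m\ge9$, take the largest power of two $s\le m/9$. Then $B(9s)\le B(m)$ and $\Psi(s)\le(m/s)\Psi(m)\le18\Psi(m)$. If $m<9$, any output has excess risk at most $M\le9\Psi(m)$. The running times follow from Appendix A.1. ∎

### B.2 A family of hard predictors

Fix $1\le d\le L-1$ and an even $b$ with $2\le b\le q$. Put

$$h=L-d,\qquad n=bq^{d-1}.$$

A *row* is one of the $n$ strings $u\in\mathcal V^{d-1}\times\{0,\dots,b-1\}$. Its *color* is $\chi(u)=u_d\bmod2$, so half of the rows have each color. Write $\bar u=u\,\chi(u)^h\in\mathcal Y$.

An array of bits $X_{u,t}$, indexed by rows $u$ and steps $1\le t\le h$, defines a predictor as follows.

- The first $d$ tokens form a uniformly random row.
- After $u\,\chi(u)^{t-1}$, the next token is $\chi(u)$ if $X_{u,t}=0$. It is uniform on $\{0,1\}$ if $X_{u,t}=1$.
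- After every other prefix of length at least $d$, the next token is uniform on $\{0,1\}$.

A query thus reads at most one bit of $X$. Given the row $u$, the probability of emitting its color in each of the first $t$ steps is

$$S_{u,t}=2^{-(X_{u,1}+\dots+X_{u,t})}.$$

Window $i$ ends at step $t_i=i+N-1-d$. Call it *early* if $t_i\le0$ and *late* if $i>d$. Let $I$ be the set of remaining windows, which contain both positions $d$ and $d+1$. For $i\in I$, put

$$H_i(u)=\sum_{\text{rows }u':\ u'_{i:d}=u_{i:d}}S_{u',t_i}.$$

This sum has $k_i$ terms, all from rows of the same color.

**Lemma B.1.** *Let $u$ be a row.*

*(a) In an early window $i$, the word $\bar u^{(i)}$ is a most probable word.*

*(b) For $i\in I$, we have $p_i(\bar u^{(i)})=H_i(u)/n$. If $y_{[d]}=u$, then $p_i(y^{(i)})\le H_i(u)/n$. If $y_{[d]}$ is not a row, then $p_i(y^{(i)})=0$.*

*Proof.* An early window is uniform on a product set that contains $\bar u^{(i)}$. This gives (a).

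For (b), only the rows in the sum $H_i(u)$ can produce a word that begins with $u_{i:d}$. Given such a row $u'$, the continuation $\chi(u)^{t_i}$ has probability $S_{u',t_i}$. A continuation that first departs from the color at step $t\le t_i$ has probability at most $S_{u',t-1}2^{-(t_i-t+1)}\le S_{u',t_i}$. Finally, if $y_{[d]}$ is not a row, then $y_d\ge b$, and that token has probability zero at position $d$. ∎

Each lower bound has two cases, for which we now fix notation.

**The case $M>d$.** There are $W=M-d$ late windows, and their last steps $t_i$ are $N,N+1,\dots,h$. By (3) and $2k_d\le n$,

$$\Phi(n)\le W+1\le2W,\qquad \Psi(n)\le\frac{W+3.5}{\sqrt n}\le\frac{4.5\,W}{\sqrt n}. \tag{6}$$

For $\sigma\in\{0,1\}$, fix a row $u$ of color $\sigma$ and write $z_\sigma=\bar u$.

**The case $M\le d$.** There are no late windows, $M\in I$ and $t_M=h$. Put $k=k_M$. By (3),

$$\Phi(n)\le2k/n,\qquad\Psi(n)\le3.5\sqrt k/n. \tag{7}$$

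Partition the rows by $u_{M:d}$ into $G=n/k\ge2$ *groups* of $k$ rows. The *value* of group $j$ is

$$F_j=\max_{u\text{ in group }j}\ \sum_{i\in I}H_i(u).$$

This is a function $F$ of the $kh$ bits of that group, and the function is the same for all groups. The term $H_M(u)$ sums over the whole group. When all bits of the group are zero, $F$ takes its largest value $F^\circ=\sum_{i\in I}k_i$.

Given an output $\hat y$, let $\hat\jmath$ be the group of $\hat y_{[d]}$, or the first group if $\hat y_{[d]}$ is not a row. Lemma B.1 gives

$$\Delta_p(\hat y)\ge\frac{\max_jF_j-F_{\hat\jmath}}n. \tag{8}$$

### B.3 The lower bound for deterministic decoders

**Lemma B.2.** *A deterministic decoder with at most $nh/8$ queries has excess risk at least $\Phi(n)/128$ on some predictor of the family.*

*Proof.* **Case $M\le d$.** When the decoder reads a new bit, answer 1 if it is the last unread bit of its row, and 0 otherwise. After the decoder stops, set the unread bits of group $\hat\jmath$ to 1 and all other unread bits to 0.

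Every row $u$ of group $\hat\jmath$ now contains a 1, so $S_{u,h}\le1/2$. Hence $F_{\hat\jmath}\le F^\circ-k/2$.

At most $n/8$ rows were read completely. Among the $G-1\ge G/2$ other groups, some group $j$ contains at most $k/4$ of them. Each such row contains exactly one 1, and the other rows of group $j$ contain none. For a uniformly random $u$ in group $j$, a given row of the group occurs in $H_i(u)$ with probability $k_i/k$. Bounding the maximum by the average,

$$F_j\ge F^\circ-\frac k4\cdot\frac12\sum_{i\in I}\frac{k_i}k\ge F^\circ-\frac k4.$$

By (7) and (8), the excess risk is at least $k/(4n)\ge\Phi(n)/8$.

**Case $M>d$.** Answer 0 for every bit read, and let $\hat y$ be the output. Put $h'=\lceil h/2\rceil$. At least $W/2$ late windows have $t_i\ge h'$. Choose $\sigma\in\{0,1\}$ so that $\hat y^{(i)}\ne\sigma^N$ in at least $W/4$ of them.

In each row of color $1-\sigma$ that has an unread bit among its first $h'$, set one such bit to 1. Set all other bits to 0. At most $n/4$ rows had all of their first $h'$ bits read, so at least $n/4$ rows are modified.

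Rows of color $\sigma$ contain no 1. So $z_\sigma^{(i)}$ is a most probable word in every window. For $i\le d$ this follows from Lemma B.1, and for late windows from $p_i(\sigma^N)\ge1/2$.

Consider a late window with $t_i\ge h'$. A modified row emits $\sigma$ at step $t_i$ with probability $1/2$ or $1/4$, so it gives no word probability above $3/4$. Rows of color $\sigma$ produce only $\sigma^N$. Thus every $w\ne\sigma^N$ has $p_i(w)\le1/2-1/16$. The excess risk is at least $W/64$, which is at least $\Phi(n)/128$ by (6). ∎

### B.4 The lower bound for stochastic decoders

For $0<\delta\le1$, put

$$\rho_0=\frac1{2h},\qquad\rho_1=(1-\delta)\rho_0,\qquad\lambda_a=1-\rho_a/2\quad(a=0,1).$$

If the bits of row $u$ are independent with mean $\rho_a$, then $\mathbb E S_{u,t}=\lambda_a^t$. Bernoulli's inequality and the mean value theorem give

$$\lambda_0^h\ge\frac34,\qquad\lambda_1^t-\lambda_0^t\ge\frac{3\delta t}{16h}\quad(1\le t\le h). \tag{9}$$

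**Lemma B.3.** *Let the bits be independent, each with a fixed mean equal to $\rho_0$ or $\rho_1$. Consider an adaptive randomized procedure that reads at most $h/(200\delta^2)$ of them. Its output law is within $1/20$, in total variation, of its output law when all means are $\rho_0$.*

*Proof.* Bounding KL divergence by $\chi^2$ divergence,

$$\mathrm{KL}\big(\mathrm{Ber}(\rho_1)\,\|\,\mathrm{Ber}(\rho_0)\big)\le\frac{\delta^2\rho_0}{1-\rho_0}\le\frac{\delta^2}h.$$

By the chain rule, the divergence between the two transcripts is at most $1/200$. Pinsker's inequality finishes the proof. ∎

**Lemma B.4.** *Let $A=1600$ and $n\ge A^2$. A stochastic decoder with at most $Q=nh/(2000A^2)$ queries has expected excess risk at least $\Psi(n)/(28A)$ on some predictor of the family.*

*Proof.* It suffices to prove the bound on average over a random array $X$.

**Case $M>d$.** Take $\delta=A/\sqrt n$ and draw $\sigma$ uniformly from $\{0,1\}$. Given $\sigma$, let the bits be independent, with mean $\rho_1$ in rows of color $\sigma$ and mean $\rho_0$ in the others. Lemma B.3 applies for each value of $\sigma$, with the same reference law. So in every late window

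$$\Pr(\hat y^{(i)}\ne\sigma^N)\ge\frac12-\frac1{20}\ge\frac14. \tag{10}$$

We bound $\mathbb E[g_p(z_\sigma)-g_p(\hat y)]$ from below, window by window. Early windows contribute at least zero.

For $i\in I$, there are $n/k_i$ sums $H_i(u)$ as $u$ varies. Given $\sigma$, each has mean at most $k_i\lambda_1^{t_i}$, with equality for the row of $z_\sigma$. Lemma B.1 and (4) give

$$\mathbb E\big[p_i(z_\sigma^{(i)})-p_i(\hat y^{(i)})\big]\ge-\frac{(nk_i)^{1/4}}n.$$

By (3), these windows contribute at least $-7/\sqrt n$ in total.

Now let $i$ be late, and put $\bar p_i=\mathbb E[p_i\mid\sigma]$. Given $\sigma$, $p_i$ is an average of $n$ independent probability vectors, one for each row. Hence $\mathbb E\|p_i-\bar p_i\|_2^2\le1/n$, and

$$\mathbb E\,p_i(\hat y^{(i)})\le\mathbb E\,\bar p_i(\hat y^{(i)})+n^{-1/2}. \tag{11}$$

We claim that

$$\bar p_i(\sigma^N)-\bar p_i(w)\ge\frac{3\delta t_i}{32h}\qquad\text{for all }w\ne\sigma^N. \tag{12}$$

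After averaging over its bits, a row of color $v$ emits $v$ at each step with probability $\lambda\in\{\lambda_0,\lambda_1\}$ until it first departs. From then on it emits uniform bits.

A word other than $0^N$ and $1^N$ requires a departure, so its probability is at most $1/4$ by (9). Also $\bar p_i(\sigma^N)\ge3/8$. This proves (12) for such words.

It remains to treat $w=(1-\sigma)^N$. A departure before the window contributes equally to $0^N$ and $1^N$. A departure inside the window, after its first position, contributes to neither. So for a row of color $v$, the probability of $v^N$ minus that of $(1-v)^N$ is

$$D(\lambda)=\lambda^{t_i}-2^{1-N}\lambda^{t_i-N}(1-\lambda).$$

Since $t_i-N\le h-1$, the function $\lambda^{t_i-N}(1-\lambda)$ is nonincreasing on $[1-1/h,1]$. This interval contains $\lambda_0$ and $\lambda_1$. Thus

$$\bar p_i(\sigma^N)-\bar p_i((1-\sigma)^N)=\frac{D(\lambda_1)-D(\lambda_0)}2\ge\frac{\lambda_1^{t_i}-\lambda_0^{t_i}}2,$$

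and (9) proves (12).

The values $t_i$ of the late windows sum to $W(N+h)/2\ge Wh/2$. Combining (10), (11) and (12) with the bound for the other windows,

$$\mathbb E\,\Delta_p(\hat y)\ge\frac{3\delta W}{256}-\frac{W+7}{\sqrt n}\ge\frac{10\,W}{\sqrt n}\ge\Psi(n),$$

where the last step is (6).

**Case $M\le d$.** We improve a group that the decoder neglects, as in lower bounds for best-arm identification (Mannor and Tsitsiklis, 2004). Suppose that we have two laws $\nu_0,\nu_1$ for the bits of one group, and numbers $\theta$, $\gamma>0$ and $J\ge10Q/G$, such that:

1. under $\nu_0$, we have $F\le\theta$ with probability one;
2. under $\nu_1$, we have $F\ge\theta+\gamma$ with probability at least $19/20$;
3. a procedure that reads at most $J$ bits accepts with probabilities differing by at most $1/10$ under $\nu_0$ and $\nu_1$.

We first show that these conditions force expected excess risk at least $\gamma/(4n)$.

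Draw all groups independently from $\nu_0$. Let $E_j$ be the event that $\hat\jmath\ne j$ and at most $J$ bits of group $j$ are read. On every run, at most $G/10$ groups have more than $J$ bits read. So some $j$ has

$$\Pr(E_j)\ge1-\frac1G-\frac1{10}\ge\frac25.$$

The event $E_j$ can be decided by reading at most $J$ bits of group $j$: simulate the other groups, and reject if the decoder is about to exceed that limit. Now draw group $j$ from $\nu_1$ instead. By condition 3, $\Pr(E_j)\ge3/10$. By condition 2, with probability at least $1/4$ both $E_j$ and $F_j\ge\theta+\gamma$ hold. Condition 1 and (8) then give the bound $\gamma/(4n)$.

It remains to construct the two laws.

*If $k<A^2$*, let $\nu_1$ make all bits zero, and let $\nu_0$ make exactly one uniformly chosen bit equal to 1. Take $\theta=F^\circ-1/2$, $\gamma=1/2$ and $J=kh/10\ge10Q/G$. The single 1 lowers $H_M$ by $1/2$, so conditions 1 and 2 hold. Runs under the two laws differ only if that bit is among those read on the all-zero array. This has probability at most $J/(kh)=1/10$, giving condition 3. The expected excess risk is at least $1/(8n)$, which is at least $\Psi(n)/(28A)$ by (7).

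*If $k\ge A^2$*, take $\delta=A/\sqrt k$. Let $P_a$ make the bits independent with mean $\rho_a$, and put $\mu_a=\sum_{i\in I}k_i\lambda_a^{t_i}$. A group contains $k/k_i$ sums $H_i(u)$, so (3) and (4) give

$$\mathbb E_{P_a}|F-\mu_a|\le\sum_{i\in I}(kk_i)^{1/4}\le7\sqrt k.$$

By Markov's inequality, $|F-\mu_a|\le140\sqrt k$ with $P_a$-probability at least $19/20$. Keeping only the term $i=M$ and using (9),

$$\mu_1-\mu_0\ge\frac{3\delta k}{16}=300\sqrt k.$$

Take $\theta=\mu_0+140\sqrt k$, $\gamma=20\sqrt k$ and $J=h/(200\delta^2)=10Q/G$. Let $\nu_1=P_1$, and let $\nu_0$ be $P_0$ conditioned on $F\le\theta$. Conditions 1 and 2 hold. Condition 3 follows from Lemma B.3 and $\mathrm{TV}(\nu_0,P_0)\le1/20$. The expected excess risk is at least $5\sqrt k/n\ge\Psi(n)$. ∎

### B.5 Proof of the lower bounds in Theorem 4.1

Choose an absolute constant $\Lambda\ge A^2$ so large that

$$\frac{3+\log_2(3\Lambda)}\Lambda\le\frac1{2000A^2}.$$

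Suppose that $1\le m\le2q^{L-1}/(3\Lambda)$, which forces $L\ge2$. The sizes $n=bq^{d-1}$ allowed in Appendix B.2 start at 2 and reach at least $\frac23q^{L-1}$. Consecutive sizes have ratio at most 3. We can therefore choose one with

$$\Lambda m\le n\le3\Lambda m.$$

Split the sum defining $B(m)$ into three parts. The terms with $j\ge d$ total at most $mh$. The terms with $j<d$ and $q^j\le m$ total at most $2m$. The remaining terms have $m<q^j\le n/2\le3\Lambda m/2$, so there are at most $\log_2(3\Lambda)$ of them. Hence

$$B(m)\le mh\,\big(3+\log_2(3\Lambda)\big)\le\frac{nh}{2000A^2}.$$

Lemmas B.2 and B.4 both apply to this budget. By Appendix A.3, $\Phi(n)\ge\Phi(m)/(3\Lambda)$ and $\Psi(n)\ge\Psi(m)/(3\Lambda)$. The theorem follows with $c=1/(84A\Lambda)$. ∎

### B.6 Proof of Theorem 4.2

For the upper bound, run Algorithm 1 with $m=q^{M-\lfloor\epsilon\rfloor+1}$. By (3), the first $M-\lfloor\epsilon\rfloor+1$ terms of $\Phi(m)$ total at most $2/q\le1$. The others total at most $\lfloor\epsilon\rfloor-1$. Thus $\Phi(m)\le\epsilon$, and $B(m)\le Lm\le Lq^{M-\epsilon+2}$.

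For the lower bound, run a deterministic decoder with at most $Q$ queries on the uniform predictor. Let $\hat y$ be its output, and let $z$ differ from $\hat y$ at every position. If the decoder makes no query, its excess risk on the point mass at $z$ is $M$. So $Q_{\rm det}(\epsilon)\ge1$ for $\epsilon<M$.

Let $Q\ge1$ and $d=\lceil\log_q(QM)\rceil$. We show that the excess risk is at least $M-d-2$ on some predictor. We may assume $d<M$.

Let $p'$ be uniform at prefixes of length less than $d$, and let it put all mass on $z_{j+1}$ at prefixes of length $j\ge d$. Under $p'$, the word $z^{(i)}$ is most probable in every window. For $i>d$ it has probability 1, while $\hat y^{(i)}$ has probability 0. Hence $\Delta_{p'}(\hat y)\ge M-d$.

Let $p$ be uniform at the queried prefixes and agree with $p'$ elsewhere. The decoder returns $\hat y$ on $p$. Samples from $p$ and $p'$ can be coupled to agree unless their first $d$ tokens are the first $d$ tokens of a queried prefix. So $\mathrm{TV}(p,p')\le Qq^{-d}\le1/M$, and (2) gives

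$$\Delta_p(\hat y)\ge M-d-2\ge M-\log_q(QM)-3.$$

Rearranging gives the lower bound on $Q_{\rm det}(\epsilon)$. ∎

### B.7 Proof of Corollary 4.3

The function $\Psi$ is continuous and strictly decreasing, from $\Psi(1)=M$ to 0. So $m_\epsilon$ is well defined. By Appendix A.3,

$$\Psi(360^2m_\epsilon)\le\epsilon/360,\qquad B(360^2m_\epsilon)\le360^2B(m_\epsilon).$$

Theorem 4.1 now gives the upper bound.

For the lower bound, put $c'=c^2/4$. Since $\Psi(m)\ge M/m$, we have $c'm_\epsilon\ge1$. Suppose first that $c\,q^{L-1}\ge1$, and take $m=\min\{c'm_\epsilon,\,c\,q^{L-1}\}$. Then

$$\mathcal E_{\rm sto}(B(m))\ge c\,\Psi(c'm_\epsilon)\ge\frac{c\,\epsilon}{\sqrt{c'}}=2\epsilon.$$

Also $m\ge c'\min\{m_\epsilon,q^{L-1}\}$, so $B(m)\ge c'B(m_\epsilon)$.

If instead $c\,q^{L-1}<1$, then $B(m_\epsilon)<2/c$, and it suffices to show that one query is needed. A decoder that makes none has expected excess risk at least $M/2>\epsilon$ on one of the point masses at $0^L$ and $1^L$.

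Finally, let $1\le m\le q^{(M-1)/2}$. At least half of the minima in $\Psi(m)$, and at least half of those in $B(m)$, equal $m$. Therefore

$$\frac M{2\sqrt m}\le\Psi(m)\le\frac M{\sqrt m},\qquad\frac{Lm}2\le B(m)\le Lm.$$

For $\epsilon=\alpha M$ in the stated range, this gives $\alpha^{-2}/4\le m_\epsilon\le\alpha^{-2}$ and $B(m_\epsilon)\asymp L/\alpha^2$. ∎

### B.8 Proof of Proposition 4.4

Fix a prefix $u$ with $|u|<L$ and distinct tokens $v,v'$. Let $p^\pm$ agree with the uniform predictor, except that

$$p^\pm(v\mid u)=\frac1q\pm\frac1{2q},\qquad p^\pm(v'\mid u)=\frac1q\mp\frac1{2q}.$$

Sequence probabilities are affine in $p(\cdot\mid u)$, so $g_{p^\pm}=Mq^{-N}\pm f$ for a single function $f$. Windows that do not contain position $|u|+1$ remain uniform.

If $y$ begins with $uv$, then in each window containing that position, $p^+$ raises exactly one term of (1) for the word $y^{(i)}$ and changes no other. Thus $f(y)>0$. Similarly, $f(y)<0$ if $y$ begins with $uv'$. So $f$ is not constant, and no sequence is optimal for both $p^+$ and $p^-$.

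Run the decoder with the same randomness on all three predictors. If the uniform run reads neither $p(v\mid u)$ nor $p(v'\mid u)$, the three runs coincide, and the decoder fails on $p^+$ or on $p^-$. This event therefore has probability at most $2\eta$.

Let $Z_u$ be the number of entries at $u$ left unread in the uniform run. Summing over ordered pairs of tokens,

$$\mathbb E\,Z_u(Z_u-1)\le2\eta\,q(q-1).$$

Put $U_u=\max\{Z_u-1,0\}/(q-1)$. Since $Z_u\le q$, we have $U_u\le Z_u/q$. Hence $\mathbb E\,U_u^2\le2\eta$, and so $\mathbb E\,U_u\le\sqrt{2\eta}$.

The number of entries read at $u$ is $q-Z_u\ge(q-1)(1-U_u)$. Taking expectations and summing over the $(q^L-1)/(q-1)$ prefixes proves the proposition. ∎
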